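\documentclass{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\D}{\mathsf{D}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\Hb}{H^{\mathrm{bd}}}

\begin{document}

\title{Cross-Entropy Training Makes the Hessian Block-Diagonal,\\ Even with Two Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 2004, Collobert reported that the Hessian of a binary neural classifier becomes nearly block-diagonal under the cross-entropy (CE) loss, but not under the mean-square (MSE) loss. Existing theory explains block structure at initialization when there are many classes, and leaves this observation open. We prove the dichotomy for 1-hidden-layer tanh networks trained by gradient flow from LeCun initialization on $N$ Gaussian inputs in dimension $d$, where $d/N$ grows arbitrarily slowly. Under CE, the ratio of off-diagonal to diagonal blocks starts at order one and falls to $(1+o(1))\Phi(t)N/d$ at every time $t>0$, with $\Phi$ explicit. If $d\ge N^{1+\varepsilon}$, this holds up to infinite time, and the hidden-layer Hessian is spectrally equivalent to its block diagonal. Under MSE, the data are fitted and the ratio stays of order one. With weight decay, we find the exact asymptotic ratio at every critical point of the CE objective. The structure comes from the part of the Hessian that the Gauss--Newton approximation discards.
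\end{abstract}

\section{Introduction}

Hessians of neural networks are often close to block-diagonal, with one block per neuron. This fact has been used to explain Adam and to design cheaper optimizers \citep{zhang2024a,zhang2024b}. It was first reported by \citet{collobert}, who found it in a binary classifier trained with the CE loss and did not find it with the MSE loss. A recent experiment on an eight-neuron tanh network shows the structure being created by training: the relative size of the off-diagonal blocks falls from $0.153$ to $0.008$ in a thousand steps \citep{chang}.

\citet{dong} gave the first rigorous theory. They distinguish a \emph{static force}, due to the architecture, from a \emph{dynamic force}, due to training. They prove that the static force produces block structure at initialization as the number of classes $C$ tends to infinity, for either loss. They leave open both the training process and Collobert's case $C=2$, in which a large class count cannot be the cause. We address the two together.

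\begin{center}
\emph{Can training alone make the Hessian block-diagonal, and why should the loss matter?}
\end{center}

Our contributions are the following.
\begin{itemize}
\item \textbf{CE training creates the structure.} We compute the block ratio along gradient flow, including its leading constant (Theorem~\ref{thm:ce}). Both layers are trained, and nothing is assumed about the trajectory. The large parameter is $d/N$, the fan-in per sample. With $m$ hidden neurons, the ratio at late times is about $mN/(2d\log t)$.
\item \textbf{MSE training does not}, on the same data and from the same initialization (Theorem~\ref{thm:mse}).
\item \textbf{The effect is not tied to one optimizer.} With weight decay, the structure is present at every critical point (Theorem~\ref{thm:wd}). A deterministic bound covers arbitrary linearly independent inputs, including features computed by earlier layers. The corresponding statement fails for ReLU (Theorem~\ref{thm:general}).
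\end{itemize}

\paragraph{Notations.} We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms, and $\|\cdot\|$ and $\|\cdot\|_\F$ for the operator and Frobenius norms. For scalars or vectors $c=(c_n)_{n\le N}$ indexed by samples, $\av{c}=N^{-1}\sum_nc_n$ and $\|c\|_p=\av{|c|^p}^{1/p}$. An $N\times N$ matrix acts on the sample index. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on quantities held fixed as $N,d\to\infty$.

\section{Related works}

\paragraph{Hessian structure analysis} The closest work is \citet{dong}, whose data model, initialization and Frobenius ratio we adopt. \citet{zhang2026} reports further experiments in which training simplifies the Hessian. \citet{deng} prove diagonal dominance of gradient outer products at initialization. We know of no earlier proof that training creates the block structure, or that the two losses differ in this respect.

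\paragraph{Beyond the Gauss--Newton matrix} The splitting of the Hessian into a Gauss--Newton term and a residual term is classical. The residual term is studied by \citet{singh} and \citet{dauphin}. \citet{montanari} use the fact that it is block-diagonal in a two-layer network to analyze the smallest Hessian eigenvalue along gradient descent. We show that CE training makes it dominate the entire hidden-layer Hessian at fixed width.

\paragraph{Training dynamics in high dimension} Deterministic analyses of nearly orthogonal data, such as \citet{frei}, require $d\gg N^2$ for Gaussian inputs. Dynamical mean-field theory \citep{celentano} describes bounded times at fixed $d/N$ through implicit equations. Individual samples are commonly controlled by leave-one-out sequences \citep{ma}; we use Gaussian concentration for this purpose. Our final phase, in which preactivations grow logarithmically, resembles the dynamics of \citet{soudry}.

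\section{Existing Wisdom}

Let $p$ be the predicted probability of the correct label. Collobert noted that the off-diagonal blocks contain the factor $p(1-p)$, and argued that CE training removes them by driving $p$ to $1$. \citet[Section 3.2]{dong} object that the diagonal blocks contain the same factor, so it cannot make the ratio small. They suggest that the loss is not the crucial ingredient.

The objection is correct, but we will see that the loss does matter when $C=2$. The reason is nearly the opposite of the original one. The structure appears while $p(1-p)$ is still of order one, and it appears because the CE residual $1-p$ \emph{cannot vanish} while the output weights are bounded.

\section{Preliminaries and Intuitive Understanding}

\paragraph{Our settings} The data are $(x_n,y_n)\in\R^d\times\{\pm1\}$ for $n\le N$. The network is $x\mapsto\sum_{i=1}^mv_i\sigma(w_i^\top x)$, with $\sigma=\tanh$ and $m\ge2$. Let $W$ have rows $w_i$, and let $Z\in\R^{N\times d}$ have rows $z_n=y_nx_n$. Define
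\[
a_{in}=w_i^\top z_n,\qquad f_n=\sum_iv_i\sigma(a_{in}),\qquad g_{in}=v_i\sigma'(a_{in}).
\]
Since $\sigma$ is odd, $f_n$ is the margin of sample $n$. For a loss $L$, gradient flow is $(\dot W,\dot v)=-\nabla L$.

The Hessian blocks for the pairs $(w_i,w_j)$, $(w_i,v)$ and $(v,v)$ are denoted $H_{ij}$, $H_{iv}$ and $H_{vv}$. The hidden-layer Hessian is $H_{ww}=(H_{ij})_{i,j\le m}$, and $\Hb$ is its block-diagonal part. We measure cross-neuron and cross-layer coupling by
\[
\rho_{ij}=\frac{\|H_{ij}\|_\F}{\|H_{ii}\|_\F}\quad(i\ne j),\qquad
\pi_i=\frac{\|H_{iv}\|^2}{\|H_{ii}\|\,\|H_{vv}\|}.
\]

\paragraph{Case 1: CE loss} Here $L=\av{\ell(f)}$ with $\ell(f)=\log(1+e^{-f})$. The residual is $\lambda_n=1/(1+e^{f_n})$. Let $\mathbf e_i$ be the $i$th basis vector of $\R^m$. Since $\sigma''=-2\sigma\sigma'$,
\begin{align}
H_{ij}&=\big\langle\big[\lambda(1-\lambda)g_ig_j+2\cdot\mathbf 1_{i=j}\,\lambda g_i\sigma(a_i)\big]zz^\top\big\rangle,\label{eq:Hce}\\
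H_{iv}&=\big\langle\lambda z\big[(1-\lambda)g_i\sigma(a)-\sigma'(a_i)\mathbf e_i\big]^\top\big\rangle,\qquad
H_{vv}=\big\langle\lambda(1-\lambda)\sigma(a)\sigma(a)^\top\big\rangle.\label{eq:Hcross}
\end{align}
The first term in \eqref{eq:Hce} is the Gauss--Newton term, and the second is the residual term.

\paragraph{Case 2: MSE loss} Here $L=\frac12\av{r^2}$ with $r_n=1-f_n$, and
\begin{equation}\label{eq:Hmse}
H_{ij}=\big\langle\big[g_ig_j+2\cdot\mathbf 1_{i=j}\,rg_i\sigma(a_i)\big]zz^\top\big\rangle .
\end{equation}

\paragraph{Intuitive understanding} The Gauss--Newton term is quadratic in $g$. The residual term is linear in $g$ and exactly block-diagonal. The gradient in $w_i$ is $-\av{\lambda g_iz}$ under CE and $-\av{rg_iz}$ under MSE. For linearly independent inputs, a small gradient therefore requires either a small residual or a small $g$. MSE can remove the residual, and then only the Gauss--Newton term remains. Under CE we have $\lambda_n\ge1/(1+e^{|v|_1})$, so $g$ must become small and the residual term dominates.

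\section{Main Results}

\begin{assum}\label{as:data}
The inputs are i.i.d.\ $\mathcal N(0,I_d)$, and the labels are arbitrary but independent of the inputs. Moreover, $N\to\infty$ and $\gamma:=d/N\to\infty$.
\end{assum}

\begin{assum}\label{as:init}
The width $m$ and the vector $v(0)=v^0$ are fixed, and all $v_i^0\neq0$. The matrix $W(0)$ is independent of the data, and $|w_i(0)|\le2$.
\end{assum}

No growth rate is imposed on $\gamma$. The results therefore also hold in the order of limits used by \citet{dong}: first $N,d\to\infty$ proportionally, and then the large parameter, here $\gamma$, tends to infinity. LeCun initialization draws $w_i\sim\mathcal N(0,I_d/d)$ and $v_i\sim\mathcal N(0,1/m)$. Conditionally on $v$, it satisfies Assumption~\ref{as:init} with probability tending to one.

Put $S_0=|v^0|_1$. For $t>0$, define $\tau_t>0$ and $\Phi_j(t)$ by
\[
t=\tau_t+\frac{e^{S_0}}m\big(e^{m\tau_t}-1\big),\qquad
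\Phi_j(t)=\frac{|v_j^0|+\tau_t}{2\tau_t\,(2|v_j^0|+\tau_t)\,(1+e^{-S_0-m\tau_t})}.
\]
As $t\to\infty$, we have $\Phi_j(t)\sim m/(2\log t)$.

\begin{thm}\label{thm:ce}
\textbf{(CE training.)} Let Assumptions~\ref{as:data} and \ref{as:init} hold, and fix $0<t_0<t_1<\infty$. With probability tending to one, gradient flow on the CE loss satisfies the following for all $i\ne j$.
\begin{enumerate}
\item[(a)] At initialization, $\rho_{ij}(0)\gtrsim1$. Uniformly for $t\in[t_0,t_1]$,
\begin{equation}\label{eq:main}
\rho_{ij}(t)=(1+o(1))\,\frac Nd\,\Phi_j(t),\qquad \pi_i(t)\lesssim\frac Nd\,\Phi_i(t).
\end{equation}
\item[(b)] Suppose that $d\ge N^{1+\varepsilon}$ for a fixed $\varepsilon>0$. Then $L(t)\to0$ as $t\to\infty$, and \eqref{eq:main} holds uniformly on $[t_0,\infty)$. There is also a constant $c$ such that, for all $t\ge t_0$,
\[
\Big(1-\frac{cN}{d\log(2+t)}\Big)\Hb\ \preceq\ H_{ww}\ \preceq\ \Big(1+\frac{cN}{d\log(2+t)}\Big)\Hb .
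\]
\end{enumerate}
\end{thm}

The proof also shows that the Gauss--Newton part of $H_{ii}$ has relative Frobenius norm $(1+o(1))\Phi_i/\gamma$. Its own block ratio is $(1+o(1))\Phi_j/\Phi_i\asymp1$. Thus the Gauss--Newton matrix, which equals the Fisher matrix here, does not become block-diagonal. It is also negligible in $H_{ww}$, even as the loss tends to zero.

\begin{thm}\label{thm:mse}
\textbf{(MSE training.)} Let Assumptions~\ref{as:data} and \ref{as:init} hold, with $S_0>1$. There is $c=c(v^0)>0$ with the following property. For any fixed $0<t_0<t_1<\infty$, with probability tending to one, gradient flow on the MSE loss satisfies
\[
L(t_0)=o(1),\qquad \rho_{ij}(t)\ge c\quad\text{for all }t\in[0,t_1]\text{ and }i\ne j.
\]
\end{thm}

The condition $S_0>1$ says that the initial output weights can reach the labels. Under LeCun initialization it fails with probability at most $(2m/\pi)^{m/2}/m!$, which is the volume of the $\ell_1$ ball times the maximal density. This is below $2\%$ for $m=8$.

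The next theorem involves no dynamics.

\begin{thm}\label{thm:wd}
\textbf{(All critical points.)} Let Assumption~\ref{as:data} hold, let $L$ be the CE loss, and fix $m$ and $\mu>0$. For $1\le p\le m$, let $\nu_p>0$ solve $\mu\nu_p=1/(1+e^{p\nu_p})$. With probability tending to one, the following holds uniformly over all critical points of $L+\frac\mu2(\|W\|_\F^2+|v|^2)$. If exactly $p$ neurons are nonzero, then for any two of them the Hessian of $L$ satisfies
\[
\rho_{ij}=(1+o(1))\,\frac{1-\mu\nu_p}{4\nu_p}\cdot\frac{\log\gamma}{\gamma}.
\]
Every local minimum has $p=m$.
\end{thm}

Finally, we drop the Gaussian model. The \emph{relative eigenvalues} of $H_{ww}$ are the eigenvalues of $(\Hb)^+H_{ww}$ on the range of $\Hb$, where $+$ denotes the pseudoinverse. They all equal $1$ if $H_{ww}$ is block-diagonal.

\begin{thm}\label{thm:general}
\textbf{(General inputs.)} Let the inputs be linearly independent, let $s_{\min}>0$ be the smallest singular value of $Z$, and let all $v_i\ne0$.
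\begin{enumerate}
\item[(a)] For the CE loss, put $\epsilon=N(1+e^{|v|_1})\|\nabla_WL\|_\F/s_{\min}$. If $\epsilon\le\frac14\min(1,|v_1|,\dots,|v_m|)$, then every relative eigenvalue is within $\sqrt m\,\epsilon$ of $1$.
\item[(b)] For the MSE loss, at every point with $L=0$, the relative eigenvalues are $m$ and $0$, with multiplicities $N$ and $(m-1)N$.
\item[(c)] Replace tanh by ReLU, use either loss, and suppose that no preactivation is zero. A sample that activates $k\ge1$ neurons contributes the relative eigenvalue $k$ once and the eigenvalue $0$ with multiplicity $k-1$.
\end{enumerate}
\end{thm}

The inputs in Theorem~\ref{thm:general} may be features computed by earlier layers, so the theorem applies to the last hidden layer of a deeper network. For example, take a fixed dataset and $d$ unnormalized random features whose limiting kernel matrix is positive definite. Then $s_{\min}\asymp\sqrt d$. Part (a) then gives block structure as $d\to\infty$, wherever the gradient is bounded and the $|v_i|$ are bounded above and below.

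\section{Proof Sketch and Technical Challenges}

\paragraph{Challenges for proving Theorem~\ref{thm:ce}} If the inputs were exactly orthogonal with squared norm $d$, the flow would conserve $\av{\cosh^2a_i}-\gamma v_i^2$. This suggests $\sigma'(a_{in})\approx1/(\gamma(v_i^2-(v_i^0)^2))$, which leads to \eqref{eq:main}.

With Gaussian inputs, each preactivation is also moved by the other $N-1$ samples. We call this displacement the \emph{cross-talk}. A mean-square bound on it is not enough. The typical off-diagonal coefficient in \eqref{eq:Hce} has size $\gamma^{-2}$, so a fraction $\gamma^{-4}$ of unsaturated samples could already change the answer. A direct Gronwall estimate also fails, because it loses a factor $e^{O(\gamma t)}$.

\paragraph{Our solutions}
\begin{itemize}
\item \textbf{Step 1.} After a change of variables, a single sample responds to bounded cross-talk with Lipschitz constant $\gamma^{o(1)}$.
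\item \textbf{Step 2.} In a system where cross-talk is clipped, the cross-talk on each sample is a $\gamma^{-1/3}$-Lipschitz function of the data. Gaussian concentration then bounds its tails.
\item \textbf{Step 3.} An energy inequality for each sample shows that the rare samples affected by clipping cannot disturb the rest.
\item \textbf{Steps 4--6.} We compute the preactivations, extend the result to infinite time, and substitute into the Hessian.
\end{itemize}

\section{Proofs of the main theorems}

We condition on the labels and on $W(0)$, so that $Z$ has i.i.d.\ standard Gaussian entries. The symmetry $(w_i,v_i)\mapsto(-w_i,-v_i)$ lets us assume $v_i^0>0$. We use two standard facts.
\begin{itemize}
\item With probability at least $1-2e^{-N/2}$, the singular values of $Z$ lie within $2\sqrt N$ of $\sqrt d$ \citep{davidson}.
\item If $\Pb(Z\in A)\ge1/2$, then the Frobenius distance from $Z$ to $A$ exceeds $r$ with probability at most $e^{-r^2/2}$ \citep{ledoux}.
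\end{itemize}
Put $E=ZZ^\top/d-I$ and $\delta=5\gamma^{-1/2}$. The event
\[
\Omega=\{\|E\|\le\delta,\ \|a(0)\|_2^2\le5m\}
\]
has probability tending to one. On $\Omega$, for scalar coefficients $c_n$,
\begin{equation}\label{eq:iso}
\|\av{c\,zz^\top}\|_\F=(1+O(\delta))\,dN^{-1/2}\|c\|_2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:ce}}

For $v,a\in\R^m$ with all $v_i\ge0$, define
\[
\lambda_*=\frac1{1+e^{\sum_iv_i}},\qquad \Delta=\sum_iv_i(1-\sigma(a_i)),\qquad
q=\frac1{\lambda_*+(1-\lambda_*)e^{-\Delta}},\qquad G_i=\gamma v_iq\,\sigma'(a_i).
\]
Then $1\le q\le e^\Delta$, and the residual of sample $n$ is $\lambda_n=\lambda_*q_n$. We use the clock $\tau$ given by $d\tau/dt=\lambda_*$, and a prime on a time-dependent quantity denotes $d/d\tau$. The flow becomes $a'=(I+E)G$ and $v'=\av{q\sigma(a)}$. Separating the cross-talk $\chi$, we write it as
\begin{equation}\label{eq:flow}
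a=b+\chi,\qquad b'=G,\qquad \chi'=EG,\qquad v'=\av{q\sigma(a)},\qquad b(0)=a(0),\qquad\chi(0)=0.
\end{equation}

Fix constants $k\ge20$ and $K\ge1$, to be chosen later, and set
\[
T=\gamma^k,\quad B=4\sqrt{k\log\gamma},\quad M=e^{2B},\quad s=\gamma\tau(1+\tau),\quad
\theta=\min\Big(1,\frac M{1+s}\Big),\quad\omega=\gamma(1+\tau)\theta .
\]
We have $M=\gamma^{o(1)}$ and $\omega\le Ms'/(1+s)$. Hence
\begin{equation}\label{eq:omega}
\omega\lesssim\gamma,\qquad\int_0^T\omega\,d\tau\lesssim M\log\gamma=\gamma^{o(1)}.
\end{equation}

\paragraph{Step 1: one sample.} An \emph{input} is a triple $(a^0,\chi,v)$, where $a^0\in\R^m$ and $\chi,v$ are continuous $\R^m$-valued functions on an initial segment of $[0,T]$, with
\begin{equation}\label{eq:input}
|a_i^0|\le B,\qquad|\chi_i|\le K,\qquad\tfrac12(v_i^0+\tau)\le v_i\le2(v_i^0+\tau).
\end{equation}
Its \emph{response} is the solution of $b'=G(v,a)$, where $a=b+\chi$ and $b(0)=a^0$. Define $U(b)=\int_0^b\cosh^2x\,dx$. Then $\cosh^2b\asymp1+|U(b)|$, and $\cosh^2b\sim2U(b)$ as $b\to+\infty$. The variable $u_i=U(b_i)$ satisfies
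\begin{equation}\label{eq:u}
u_i'=\gamma v_iq\,\psi_i,\qquad\psi_i=\big(\cosh\chi_i+\sigma(b_i)\sinh\chi_i\big)^{-2}\in\big[e^{-2|\chi_i|},e^{2|\chi_i|}\big].
\end{equation}

\begin{lem}\label{lem:one}
Every response satisfies
\begin{equation}\label{eq:size}
|G|+\gamma(q-1)+\gamma\max_i|q\sigma(a_i)-1|\lesssim\omega .
\end{equation}
For two inputs, let $\D$ denote the difference of corresponding quantities, and put $R(\tau)=|\D a^0|+\sup_{[0,\tau]}(|\D\chi|+|\D v|)$. Then
\begin{equation}\label{eq:lip}
|\D G|+\gamma|\D(q\sigma(a))|\lesssim M^2\omega R .
\end{equation}
\end{lem}

\begin{proof}
Since $q\ge1$, equation \eqref{eq:u} gives $u_i'\gtrsim s'$. Also $|u_i(0)|\lesssim M$. So there is a constant $c_0$ such that $s\ge c_0M$ implies $u_i\gtrsim s$ and $b_i>K$, and hence $a_i>0$. For $s\le c_0M$ we have $\theta\asymp1$. Since $1-\sigma\le\sigma'$ on $[0,\infty)$, in both cases
\begin{equation}\label{eq:sat}
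(1+|u_i|)^{-1},\quad1-\sigma(b_i),\quad1-\sigma(a_i),\quad\sigma'(a_i)\ \lesssim\ \theta .
\end{equation}
Thus $\Delta\lesssim(1+\tau)\theta=\omega/\gamma\lesssim1$. This proves \eqref{eq:size} and shows that $u_i'\asymp s'$.

Now take two inputs. The formula for $q$ gives
\begin{equation}\label{eq:Dq}
|\D q|\lesssim|\D\Delta|+(1+\tau)\theta|\D v| .
\end{equation}
The identity
\[
1-\sigma(a_i)=\frac{(1-\sigma(b_i))(1-\sigma(\chi_i))}{1+\sigma(b_i)\sigma(\chi_i)}
\]
and \eqref{eq:sat} give $|\D\Delta|\lesssim R+(1+\tau)|\D\sigma(b)|$. The same bound holds for $|\D\psi_i|$. Therefore
\[
|\D u'|\lesssim s'R+s'(1+\tau)|\D\sigma(b)| .
\]
Let $u^\vartheta$, $0\le\vartheta\le1$, be the linear interpolation between the two solutions $u$. Since $d\sigma(b_i)/du_i=\cosh^{-4}b_i$,
\[
|\D\sigma(b_i)|\lesssim|\D u_i|\int_0^1(1+|u_i^\vartheta|)^{-2}d\vartheta .
\]
Each $u_i^\vartheta$ starts at $O(M)$ and increases at a rate comparable to $s'$. In particular, $1+\tau\lesssim(1+|u_i^\vartheta|)^{1/2}$, so
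\[
\int s'(1+\tau)(1+|u_i^\vartheta|)^{-2}d\tau\lesssim\int_\R(1+|u|)^{-3/2}du<\infty .
\]
Gronwall's inequality now yields $|\D u|\lesssim(M+s)R$. Since $(1+|u_i^\vartheta|)^{-1}\lesssim\theta$, we get $|\D b|\lesssim\theta|\D u|\lesssim M^2R$, and so $|\D a|\lesssim M^2R$.

On the segment between the two values of $a_i$, we have $|\sigma''|\le2\sigma'\lesssim\theta$. Indeed, either both values are positive or $\theta\asymp1$. It follows that $|\D\sigma(a)|+|\D\sigma'(a)|\lesssim\theta M^2R$. By \eqref{eq:Dq}, also $|\D q|\lesssim(1+\tau)\theta M^2R$. The product rule gives \eqref{eq:lip}.
\end{proof}

\paragraph{Step 2: the clipped system.} Modify \eqref{eq:flow} in two places, and mark the new solution with hats. The initial value $\hat b(0)$ is $a(0)$ with its entries clipped to $[-B,B]$. The preactivation $\hat a$ is $\hat b$ plus the entrywise clipping of $\hat\chi$ to $[-K,K]$.

As long as $\hat v$ satisfies \eqref{eq:input}, Lemma~\ref{lem:one} applies to every sample. Then \eqref{eq:omega} and \eqref{eq:size} give
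\begin{equation}\label{eq:vhat}
\hat v_i=v_i^0+\tau+O(\gamma^{-1+o(1)}).
\end{equation}
By continuity, both \eqref{eq:input} and \eqref{eq:vhat} hold for $\hat v$ on all of $[0,T]$.

Let $Y_n=\int_0^T|\hat\chi_n'|\,d\tau$ and $\eta=\gamma^{-1/4}$. Define the set of \emph{exceptional} samples by
\[
\mathcal E=\{n:\ Y_n>\eta\ \text{ or }\ \max_i|a_{in}(0)|>B\}.
\]

\begin{lem}\label{lem:exc}
With probability tending to one, $\Omega$ holds, $\|Y\|_2\le1$, and $\av{\mathbf 1_{\mathcal E}}\le\gamma^{-k}$.
\end{lem}

\begin{proof}
Put $\kappa=\gamma^{-1/3}$. On $\Omega$, we have $\|Y\|_2\le\delta\int_0^T\|\hat G\|_2\,d\tau\le\kappa$ for large $\gamma$.

Take two data matrices $Z,\tilde Z\in\Omega$, let $\D$ compare their clipped systems, and put
\[
\zeta=N^{-1/2}\|Z-\tilde Z\|_\F,\qquad X=\int_0^T\big(\|\D\hat\chi'\|_2+|\D\hat v'|\big)d\tau .
\]
Then $\|\D a(0)\|_2\lesssim\zeta$ and $\|\D E\|\le(\|Z\|+\|\tilde Z\|)\|Z-\tilde Z\|/d\lesssim\delta\zeta$. Clipping is 1-Lipschitz, so the quantities $R_n$ of Lemma~\ref{lem:one} satisfy $\|R(T)\|_2\lesssim\zeta+X$. Moreover, $\|\D\hat\chi'\|_2\le\delta\|\D\hat G\|_2+\|\D E\|\|\hat G\|_2$. Lemma~\ref{lem:one} and \eqref{eq:omega} therefore give
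\[
X\lesssim\delta M^3(\log\gamma)(\zeta+X)=\gamma^{-1/2+o(1)}(\zeta+X).
\]
Thus $X\le\kappa\zeta$, and for every $n$,
\[
|Y_n(Z)-Y_n(\tilde Z)|\le\sqrt N\,X\le\kappa\|Z-\tilde Z\|_\F .
\]

On $\Omega$, at least three quarters of the samples have $Y_n\le2\kappa$. The samples are exchangeable and $\Omega$ is invariant under permuting them. Hence $A_n=\Omega\cap\{Y_n\le2\kappa\}$ has probability at least $\frac34\Pb(\Omega)\ge\frac12$. Any point of $\Omega$ within distance $\eta/(2\kappa)$ of $A_n$ has $Y_n\le\eta$. Gaussian concentration gives
\[
\Pb(\Omega,\ Y_n>\eta)\le\exp(-\gamma^{1/6}/8).
\]
Also $\Pb(\max_i|a_{in}(0)|>B)\le2me^{-B^2/8}=2m\gamma^{-2k}$. Markov's inequality finishes the proof.
\end{proof}

We work on the event of Lemma~\ref{lem:exc} for the rest of this subsection. Call a sample \emph{regular} on a time interval if $\max_i|a_{in}(0)|\le B$ and its true cross-talk satisfies $|\chi_n|\le2\eta$ there.

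\paragraph{Step 3: removing the clipping.} For part (b), take $K=1$ and choose $k$ so that $\gamma^k\ge d^6$. This is possible because $d\le\gamma^{1+1/\varepsilon}$. Then $\mathcal E$ is empty and no clipping occurs. The clipped and true systems coincide on $[0,T]$, and every sample is regular there.

For part (a), take $k=20$. Since $\tau\le t$, the following lemma covers the required times.

\begin{lem}\label{lem:compare}
For a suitable constant $K$, the true system satisfies $v_i=v_i^0+\tau+o(1)$ for $\tau\in[0,t_1]$, and all but a fraction $\gamma^{-9}$ of the samples are regular on this interval.
\end{lem}

\begin{proof}
In this proof $c_1,c_2,\dots$ are constants that do not depend on $K$. Factors $\gamma^{o(1)}$ may depend on $K$. Let $\D$ denote the true quantity minus the clipped one. Consider any $\bar\tau\le t_1$ such that
\[
X:=\int_0^{\bar\tau}\big(\|\D\chi'\|_2+|\D v'|\big)d\tau\le\gamma^{-1}.
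\]
Integrals and suprema below are over $[0,\bar\tau]$. By \eqref{eq:vhat}, the true $v$ satisfies \eqref{eq:input} on this interval. Put
\[
\Xi=X/K+\gamma^{-5},\qquad\mathcal B=\mathcal E\cup\{n:\sup|\D\chi_n|>K/2\}.
\]
Since $\|\sup|\D\chi|\|_2\le X$, we have $\av{\mathbf 1_{\mathcal B}}\le4\Xi^2$. Cauchy--Schwarz gives $\av{\mathbf 1_{\mathcal E}Y}\le\gamma^{-10}$, and hence $\av{\mathbf 1_{\mathcal B}(1+Y)}\le9\Xi^2$.

Outside $\mathcal B$, both systems are responses to inputs, so \eqref{eq:lip} applies. On $\mathcal B$, the bound \eqref{eq:size} applies to $\hat G$. Therefore
\begin{equation}\label{eq:split}
\D\chi'=E(\mathbf 1_{\mathcal B}G+Q),\qquad\text{where}\quad\|Q\|_2\le\gamma^{o(1)}\omega\,\Xi .
\end{equation}

It remains to bound $J^2=\int\|\mathbf 1_{\mathcal B}G\|_2^2$. For every sample of the true system, the quantities $\ell(f_n)$, $1/\lambda_*$, $q_n$, $|v'|$ and $|G_n|/\gamma$ are at most $c_1$. Moreover,
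\[
\frac d{d\tau}\ell(f_n)=-\frac{\lambda_*}\gamma\,G_n^\top\big(G_n+\hat\chi_n'+\D\chi_n'\big)-\lambda_n\,\sigma(a_n)^\top v' .
\]
Integrate this identity. Bound the term with $\hat\chi_n'$ using $|G_n|\le c_1\gamma$, and apply Young's inequality to the term with $\D\chi_n'$. The result is
\[
\int|G_n|^2\le c_2\gamma(1+Y_n)+c_2\int|\D\chi_n'|^2 .
\]
Sum over $n\in\mathcal B$ and divide by $N$. Using \eqref{eq:split} and $\int\omega^2\le\gamma^{1+o(1)}$, we get
\[
J^2\le9c_2\gamma\,\Xi^2+2c_2\delta^2\big(J^2+\gamma^{1+o(1)}\Xi^2\big).
\]
Thus $J\le c_3\sqrt\gamma\,\Xi$ for large $\gamma$. Since $\delta\sqrt\gamma=5$, it follows that
\[
\int\|\D\chi'\|_2\le\delta\sqrt{t_1}\,J+\delta\gamma^{o(1)}\Xi\le c_4\Xi .
\]
Splitting $\D v'$ over $\mathcal B$ and its complement gives
\[
\int|\D v'|\le c_5\av{\mathbf 1_{\mathcal B}}+\gamma^{-1+o(1)}X\le\Xi .
\]
Hence $X\le(c_4+1)(X/K+\gamma^{-5})$. The choice $K=2(c_4+1)$ gives $X\le K\gamma^{-5}$, so by continuity we may take $\bar\tau=t_1$.

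The claim about $v$ now follows from \eqref{eq:vhat}. A sample outside $\mathcal E$ is regular unless $\sup|\D\chi_n|>\eta$. The fraction of irregular samples is therefore at most $\gamma^{-20}+X^2/\eta^2\le\gamma^{-9}$.
\end{proof}

\paragraph{Step 4: regular samples.} Fix $\tau_0>0$. For a regular sample, $\psi_i=1+o(1)$ in \eqref{eq:u}. By \eqref{eq:omega} and \eqref{eq:size},
\[
|u_i(0)|+\gamma\int_0^\tau v_i(q-1)\le(1+\tau)\gamma^{o(1)}.
\]
Integrating \eqref{eq:u} thus gives $2u_i=(1+o(1))\gamma\tau(2v_i^0+\tau)$ for $\tau\ge\tau_0$. Consequently, uniformly over regular samples,
\begin{equation}\label{eq:profile}
\sigma'(a_{in})=\frac{1+o(1)}{\gamma\tau(2v_i^0+\tau)},\qquad\sigma(a_{in})=1-o(1),\qquad q_n=1+o(1).
\end{equation}
This holds on $[\tau_0,t_1]$ in part (a). In part (b) it holds for all samples on $[\tau_0,d^6]$.

\paragraph{Step 5: infinite time in part (b).} Put $\alpha_{in}=4\gamma v_i^2e^{-2a_{in}}$. By \eqref{eq:profile}, $\alpha_{in}=1+o(1)$ on $[d^3,d^6]$. Consider the maximal interval, starting at $\tau=d^3$, on which every $\alpha_{in}$ lies in $[\frac12,2]$. On this interval $v_i'\ge\frac12$, so $v_i\ge\tau/2$. It follows that $\Delta_n=O(1/(\gamma\tau))$ and $v_i'=1+O(1/(\gamma\tau))$.

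Fix $i$, write $\alpha=(\alpha_{in})_n\in\R^N$, and put $h=\mathbf 1-(I+E)\alpha$. In the time variable $\varsigma=\log v_i$, the flow gives
\[
\frac{d\alpha_n}{d\varsigma}=2\alpha_n(h_n+\beta_n),\qquad|\beta|\lesssim\sqrt N\,d^{-3}\le d^{-5/2}.
\]
The function $P=h^\top(I+E)^{-1}h$ therefore satisfies
\[
\frac{dP}{d\varsigma}=-4\sum_n\alpha_nh_n(h_n+\beta_n)\le-2|h|^2+8|h||\beta|\le-P+O(d^{-5}).
\]
At $\tau=d^3$ we have $P\lesssim N\le d$. By $\tau=d^6$, the variable $\varsigma$ has increased by $3\log d+o(1)$. Hence $P\lesssim d^{-2}$ from then on, which implies $|\alpha(\tau)-\alpha(d^6)|\lesssim1/d$. So $\alpha_{in}=1+o(1)$ throughout the maximal interval, and the interval must be infinite. This extends \eqref{eq:profile} to all $\tau\ge\tau_0$ and shows that $L\to0$.

\paragraph{Step 6: the Hessian.} In both parts we have shown that $v_i=v_i^0+\tau+o(1)(1+\tau)$ uniformly. We compare
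\[
t=\int_0^\tau\big(1+e^{\sum_iv_i}\big)\qquad\text{with}\qquad\Psi(\tau)=\int_0^\tau\big(1+e^{S_0+mx}\big)dx .
\]
For each fixed $\epsilon\in(0,1)$, rescaling the variable of integration gives $\Psi((1-\epsilon)\tau)\le t\le\Psi((1+\epsilon)\tau)$ for large $\gamma$. Since $\Psi(\tau_t)=t$, we conclude that $\tau=(1+o(1))\tau_t$ uniformly. In particular, we may take $\tau_0=\tau_{t_0}/2$.

By \eqref{eq:profile}, regular samples have $g_{in}=(1+o(1))\bar g_i$, where
\[
\bar g_i=\frac{v_i^0+\tau_t}{\gamma\tau_t(2v_i^0+\tau_t)}\asymp\frac{\Phi_i(t)}\gamma\asymp\frac1{\gamma\log(2+t)} .
\]
Their coefficients in \eqref{eq:Hce} are $(1+o(1))\lambda_*(1-\lambda_*)\bar g_i\bar g_j$ in the Gauss--Newton term and $(2+o(1))\lambda_*\bar g_i$ in the residual term. In part (a), the remaining samples have bounded coefficients. They contribute $O(\gamma^{-9/2})=o(\gamma^{-2})$ in the norm $\|\cdot\|_2$. By \eqref{eq:iso},
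\[
\rho_{ij}=(1+o(1))\,\tfrac12(1-\lambda_*)\bar g_j=(1+o(1))\,\Phi_j(t)/\gamma .
\]

Next, \eqref{eq:Hcross} gives $\|H_{iv}\|\lesssim N^{-1/2}\|Z\|\lambda_*\bar g_i\lesssim\sqrt\gamma\,\lambda_*\bar g_i$ and $\|H_{vv}\|\gtrsim\lambda_*$. Since $H_{ii}$ has rank at most $N$, we have $\|H_{ii}\|\ge N^{-1/2}\|H_{ii}\|_\F\gtrsim\gamma\lambda_*\bar g_i$. Hence $\pi_i\lesssim\bar g_i$.

In part (b), every $g_{in}$ is positive, and every diagonal coefficient in \eqref{eq:Hce} is at least $\lambda_ng_{in}$. For $\xi\in\R^m$, Cauchy--Schwarz gives
\[
\Big|\sum_{i\ne j}g_{in}g_{jn}\xi_i\xi_j\Big|\le\Big(\sum_jg_{jn}\Big)\sum_ig_{in}\xi_i^2 .
\]
Averaging over samples yields $\pm(H_{ww}-\Hb)\preceq(\max_n\sum_jg_{jn})\Hb$, which is the claimed spectral bound.

Finally, on $\Omega$ at least three quarters of the samples have $|a_n(0)|\le\sqrt{20m}$. At $t=0$ their off-diagonal coefficients are bounded below, while all diagonal coefficients are bounded in absolute value. By \eqref{eq:iso}, $\rho_{ij}(0)\gtrsim1$. \qed

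\subsection{Proof of Theorem~\ref{thm:mse}}

Work on $\Omega$. In this subsection the time variable is $s=\gamma t$, and $G_{in}=r_ng_{in}$. The flow satisfies
\begin{equation}\label{eq:mseflow}
a'=G+\chi',\qquad\chi'=EG,\qquad|v'|\le\sqrt{2mL}/\gamma,\qquad L'\le-(1-\delta)\|G\|_2^2 .
\end{equation}

\paragraph{The data are fitted quickly.} Consider first one sample without cross-talk and with $v=v^0$. Its solution is $U(a_i)=U(a_i(0))+v_i^0R$, where $R'=r$ and $R(0)=0$. As a function of $R$, the residual $r$ decreases strictly from $1+S_0$ to $1-S_0<0$. Hence $|r|$ decreases to zero. By Dini's theorem, the convergence is uniform over bounded sets of initial values.

For bounded $v$, the map $(v,a)\mapsto G$ is bounded and Lipschitz. On any fixed interval $[0,s_0]$, Gronwall's inequality thus puts the true solution within $o(1)$ of the decoupled one, in the norm $\|\cdot\|_2$. Since $\|a(0)\|_2^2\le5m$, the loss at $s=s_0$ is at most $\epsilon(s_0)+o(1)$, where $\epsilon(s_0)\to0$ as $s_0\to\infty$. The loss is nonincreasing, so it is $o(1)$ at $t=t_0$.

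By \eqref{eq:mseflow} and Cauchy--Schwarz,
\[
\int_0^{\gamma t_1}\big(\|\chi'\|_2+|v'|\big)ds\le o(1)+\big(\delta\sqrt{2\gamma t_1}+t_1\sqrt{2m}\big)\sqrt{\epsilon(s_0)+o(1)} .
\]
As $s_0$ is arbitrary, the left side is $o(1)$. Put $B_0=\sqrt{20m}$. At least half of the samples then satisfy $|a_n(0)|\le B_0$ and $\int_0^{\gamma t_1}|\chi_n'|\,ds=o(1)$.

\paragraph{These samples do not saturate.} Fix one of them and let $R=\int_0^sr$. Consider the conditions
\begin{equation}\label{eq:box}
|R|\le R_1,\qquad|U(a_i)-v_i^0R|\le U(B_0)+1\quad\text{for all }i .
\end{equation}
Choose $R_1=R_1(v^0)$ so large that, under \eqref{eq:box}, the value $R=R_1$ implies $\sigma(a)^\top v^0>(1+S_0)/2$, and the value $R=-R_1$ implies $\sigma(a)^\top v^0<0$.

While \eqref{eq:box} holds, $a$ is bounded. Integrating $U(a_i)'=v_ir+\cosh^2(a_i)\chi_i'$ by parts gives
\[
U(a_i)=U(a_i(0))+v_iR-\int_0^sRv_i'+o(1)=U(a_i(0))+v_i^0R+o(1).
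\]
So the second condition in \eqref{eq:box} is never tight. At $R=\pm R_1$, the derivative $R'=r$ has the sign opposite to $R$. Thus \eqref{eq:box} holds on all of $[0,\gamma t_1]$.

It follows that on half of the samples, every $g_{in}$ is bounded below by a positive constant depending only on $v^0$. All diagonal coefficients in \eqref{eq:Hmse} are bounded in terms of $v^0$. By \eqref{eq:iso}, $\rho_{ij}\ge c(v^0)$. \qed

\subsection{Proof of Theorem~\ref{thm:wd}}

Given $z_n$, the variable $(E\mathbf 1)_n$ is Gaussian with mean $|z_n|^2/d-1$ and variance $(N-1)|z_n|^2/d^2$. Its fourth moment is therefore $O(\gamma^{-2})$. We may thus work on the part of $\Omega$ where $\|E\mathbf 1\|_4\le\gamma^{-1/4}$.

Take a critical point, and flip signs so that all $v_i\ge0$. Stationarity means
\[
\mu v_i=\av{\lambda\sigma(a_i)},\qquad\mu w_i=\av{\lambda g_iz}.
\]
In particular, $v_i\le1/\mu$, so $\lambda_n\asymp\lambda_*\asymp1$ and $\Delta_n\lesssim1$. Also, $v_i=0$ implies $w_i=0$.

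\paragraph{A scalar equation.} Fix a neuron with $v_i>0$ and drop its index. Put $\alpha_n=\gamma\lambda_ng_n/\mu>0$, $\chi=E\alpha$ and $\Gamma=\gamma v\lambda_*/\mu$. Stationarity gives $a=\alpha+\chi$, and so
\[
\alpha_n\cosh^2(\alpha_n+\chi_n)=\Gamma q_n .
\]
Let $\xi>0$ solve $\xi\cosh^2\xi=\Gamma$. Then $\xi\lesssim\log\gamma$. The function $x\mapsto\log(x\cosh^2x)$ has derivative at least $\max(1,1/x)$ on $(0,\infty)$, and $\log\cosh^2$ is 2-Lipschitz. Hence
\begin{equation}\label{eq:scalar}
\max\big(|\alpha_n-\xi|,\ |\log(\alpha_n/\xi)|\big)\le2|\chi_n|+\Delta_n .
\end{equation}
Since $\|\chi\|_2\le\delta\|\alpha\|_2$, this gives $\|\alpha\|_2\lesssim1+\xi$. If $\xi\le1$, we also have $\alpha_n\lesssim\Gamma\asymp\xi$. In either case, $\|\alpha\|_2\lesssim\xi$ and $\|\chi\|_2\lesssim\delta\xi=o(\min(1,\xi))$.

\paragraph{Nonzero neurons are not small.} By \eqref{eq:scalar} and the last bound, all but a fraction $o(1)$ of the samples have $a_n\gtrsim\xi$. Every sample has $\sigma(a_n)\ge-|\chi_n|$. Therefore
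\[
\mu v=\av{\lambda\sigma(a)}\gtrsim\min(1,\xi)\asymp\min(1,\gamma v).
\]
For large $\gamma$, this forces $v\gtrsim1$. With $A=\frac12\log\gamma$, we obtain $\xi=(1+o(1))A$ and $e^{-2\xi}\lesssim A/\gamma$.

\paragraph{A fourth-moment bound.} If $|\chi_n|\le1$, then \eqref{eq:scalar} gives $a_n\ge\xi-O(1)$. Thus $1-\sigma(a_n)\lesssim A/\gamma+|\chi_n|$ for every $n$. Summing over the nonzero neurons gives $\|\Delta\|_2\lesssim\delta A$. Then \eqref{eq:scalar} gives $\|\alpha-\xi\mathbf 1\|_2\lesssim\delta A$, so
\[
\chi=\xi E\mathbf 1+\chi^\circ,\qquad\|\chi^\circ\|_2\lesssim\delta^2A\asymp A/\gamma .
\]
We also have the crude bound $\alpha_n\lesssim\gamma$. Combining it with \eqref{eq:scalar},
\[
|\alpha_n-\xi|\lesssim1+A|(E\mathbf 1)_n|+\min(|\chi_n^\circ|,\gamma).
\]
The last term has fourth moment at most $\gamma^2\|\chi^\circ\|_2^2\lesssim A^2$. We conclude that $\|\alpha/A-\mathbf 1\|_4=o(1)$.

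\paragraph{The ratio.} Every nonzero neuron satisfies $\mu v_i=\av{\lambda\sigma(a_i)}=\lambda_*+o(1)$. The map $\nu\mapsto\mu\nu-1/(1+e^{p\nu})$ has derivative at least $\mu$. Hence $v_i=\nu_p+o(1)$ and $\|\lambda-\mu\nu_p\mathbf 1\|_2=o(1)$.

Substitute $g_{in}=\mu\alpha_{in}/(\gamma\lambda_n)$ into \eqref{eq:Hce}. The off-diagonal and diagonal coefficients are
\[
\frac{\mu^2}{\gamma^2}\,\frac{1-\lambda_n}{\lambda_n}\,\alpha_{in}\alpha_{jn}\qquad\text{and}\qquad\frac{2\mu}\gamma\,\alpha_{in}\sigma(a_{in})+O(\alpha_{in}^2/\gamma^2).
\]
By the fourth-moment bound, their norms $\|\cdot\|_2$ are asymptotic to $\mu(1-\mu\nu_p)A^2/(\nu_p\gamma^2)$ and $2\mu A/\gamma$, respectively. The formula for $\rho_{ij}$ follows from \eqref{eq:iso}.

Finally, suppose that neuron $i$ is zero. The Hessian of the regularized loss in $(v_i,w_i)$ then has diagonal blocks $\mu$ and $\mu I$, and off-diagonal block $-\av{\lambda z}$. Since $|\av{\lambda z}|\gtrsim\sqrt\gamma$, this matrix is indefinite for large $\gamma$. The point is therefore not a local minimum. \qed

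\subsection{Proof of Theorem~\ref{thm:general}}

In each case, $H_{ww}=N^{-1}\sum_nM_n\otimes z_nz_n^\top$ for symmetric matrices $M_n\in\R^{m\times m}$. Replacing $M_n$ by $\operatorname{diag}(M_n)$ gives $\Hb$. Delete the zero rows and columns of each $M_n$; the remaining diagonal entries are nonzero in all three cases below. Since the $z_n$ are linearly independent, the relative eigenvalues are those of the matrices $\operatorname{diag}(M_n)^{-1}M_n$, $n\le N$.

For (a), we have $\nabla_{w_i}L=-N^{-1}\sum_n\lambda_ng_{in}z_n$. Therefore
\[
\|\nabla_WL\|_\F^2\ge\frac{s_{\min}^2}{N^2}\sum_{i,n}\lambda_n^2g_{in}^2 .
\]
Together with $\lambda_n\ge1/(1+e^{|v|_1})$, this gives $\sum_ig_{in}^2\le\epsilon^2$ for every $n$. Hence $|g_{in}|\le\frac14$ and $\sigma'(a_{in})\le\frac14$, so $|\sigma(a_{in})|\ge\sqrt3/2$. By \eqref{eq:Hce},
\[
\sum_{j\ne i}\frac{|(M_n)_{ij}|}{|(M_n)_{ii}|}\le\frac{\sum_j|g_{jn}|}{2|\sigma(a_{in})|-|g_{in}|}\le\sqrt m\,\epsilon .
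\]
Gershgorin's theorem proves (a).

In (b) and (c) the residual term vanishes, so $M_n$ is a positive multiple of $g_ng_n^\top$. If $g_n$ has $k$ nonzero entries, then $\operatorname{diag}(M_n)^{-1}M_n$ is similar to the $k\times k$ all-ones matrix. Its eigenvalues are $k$, once, and $0$, with multiplicity $k-1$. For tanh, $k=m$. For ReLU, $k$ is the number of active neurons. \qed

\section{Conclusions}

Training can create a block-diagonal Hessian where none was present at initialization. For a binary tanh classifier with large fan-in, the CE residual persists until the neurons saturate, and the block-diagonal residual term then dominates. The MSE residual disappears first. This proves Collobert's dichotomy in the Gaussian model, with an exact rate that complements the static result of \citet{dong}.

The results have limits. The dynamical theorems concern gradient flow, one hidden layer and fixed width. When $d/N$ grows more slowly than every power of $N$, Theorem~\ref{thm:ce} covers only bounded times. All four theorems use linearly independent inputs, so they do not cover datasets with more samples than dimensions, such as the one in Collobert's experiment. That regime and the multi-class case remain open.

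\end{document}
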